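# Stable Collaboration in Multi-Agent Bandits Against Arbitrary Deviations: The Price Is the Logarithm of the Coalition's Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Creators who leave a recommendation platform can learn with any algorithm they like. We ask whether heterogeneous bandit agents can be kept together against all such deviations, at a finite horizon, with no assumption on how regret depends on the coalition.

For every stationary bandit problem, and for Bayesian or worst-case regret, the optimal total regret can be divided so that no individual gains by leaving and no coalition of $s$ agents gains more than a factor $(1+o(1))\ln s$. The factor does not depend on the population size, horizon, dimension or action sets. It is also achievable without payments, up to an arbitrarily small additive slack. Both results are sharp, including the leading constant, already for Gaussian bandits with independent arms. If agents compare anytime guarantees of order $t^\gamma$ with $0<\gamma<1$, the optimal factor is $\Theta((\ln s/\ln\ln s)^{1-\gamma})$, with or without payments. The upper bounds come from one black-box procedure that merges the adaptive algorithms of overlapping coalitions.

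## 1 Introduction

A recommendation platform learns from the feedback on all of its creators' content. Each creator therefore bears some of the exploration and benefits from that of the others. Krishnamurthy, Agarwal, Subramanian and Nickel (2026) model this as a cooperative game in which a coalition's cost is its total regret. For heterogeneous agents they show that the core is non-empty under two conditions: a departing coalition keeps using the platform's algorithm, and that algorithm never hurts an agent when others join. A simple scenario shows what happens when coalitions choose their own algorithms.

**Example 1 (Three creators).** Ana, Ben and Cy each need to discover one successful video format. There are three topics, and each pair of creators shares one. Finding a successful format in a topic costs one unit of regret, after which both of its creators can use it.

1. Any two creators on their own need one discovery.
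2. The three together need two discoveries.

However the two units are divided, some pair pays at least $4/3$ and prefers to leave.

So exact stability is too much to ask. The usual route to approximate stability is also unavailable, because the value of information is not concave (Radner and Stiglitz, 1984). A tenth of each of ten adaptive experiments may teach nothing, and an agent has only one action per round to offer to all its partners. This leads to our question:

> *How stable can collaboration be made when every coalition is free to learn optimally on its own?*

### 1.1 Our Contributions

We answer this for agents whose action sets are fixed or drawn i.i.d. from agent-specific distributions. The reward model is arbitrary. The table gives the optimal factor by which a coalition of size at most $s$ may gain. Each entry holds both with and without payments.

| Agents compare | Optimal factor |
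|---|---|
| Bayesian or worst-case regret at the horizon | $(1+o(1))\ln s$ |
| anytime $\sqrt t$ guarantees | $\Theta\big(\sqrt{\ln s/\ln\ln s}\big)$ |
| anytime $t^\gamma$ guarantees, $0<\gamma<1$ fixed | $\Theta\big((\ln s/\ln\ln s)^{1-\gamma}\big)$ |

1. **Merging Coalition Algorithms (Section 3).** Any balanced family of coalition algorithms can be run as one algorithm. Each agent's regret is at most its weighted average over the family, with each term inflated by a factor that depends only on that coalition's size (Theorem 1).
2. **Stable Collaboration (Section 4).** With payments, we obtain approximately stable cost shares that are individually rational and obey the efficiency, symmetry and dummy-player axioms (Theorem 2). For a common finite prior and finite fixed action sets, stability can be maintained after every history (Corollary 1). The same factor is attainable without payments (Theorem 3).
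3. **Matching Lower Bounds (Section 5).** These factors cannot be improved (Theorems 4 and 5). No such guarantee holds for the Shapley value, or for arbitrarily time-varying action sets (Proposition 1).

### 1.2 Related Work

**Incentives in Collaborative Bandits.** The closest work is Krishnamurthy et al. (2026), discussed above. Raghavan et al. (2018) show that one group's presence can raise another's regret. Baek and Farias (2021) divide the exploration burden by Nash bargaining. Their outside option is each single group's optimal regret as $T\to\infty$. Barnea, Schlisselberg and Mansour (2026) sustain collaboration against unilateral deviations, without binding agreements, when all agents have the same arms. We assume binding agreements, and treat all coalitions, all algorithms and all horizons.

**The Core in Data Sharing.** Bhaskara et al. (2024) and Song et al. (2025) use the method of Scarf (1967) to obtain stable exchanges of existing data. The latter assume concave payoffs and convex costs, and show that the core may be empty otherwise. In our setting the data must first be produced, adaptively, and no concavity is available.

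**Rounding and Cost Sharing.** The link between approximate cores and integrality gaps is classical (Bondareva, 1963; Shapley, 1967; Jain and Mahdian, 2007), as is the logarithmic dependence on set size for set cover (Chvátal, 1979). Jiang, Munagala and Wang (2020) round stable lotteries to approximately stable committees. Our procedure borrows three tools: exponential-clock rounding and its logarithmic covering bound (Buchbinder, Naor and Schwartz, 2013), periodic scheduling (Liu and Layland, 1973), and running a bandit algorithm in virtual time (Howson et al., 2024). What is new is a way to execute the overlapping adaptive algorithms that the rounding selects, at a cost of lower order than the covering cost.

## 2 Setting & Preliminaries

**Multi-agent bandit problem.** There is a finite set $M$ of agents, a horizon $T$, and an unknown parameter $\theta\in\Theta$. In each round, agent $a$ receives an action set drawn from a distribution $\mathcal X_a$. It plays an action $x$ from that set, earns mean reward $\mu_{\theta,a}(x)$, and sees feedback whose law depends only on $(\theta,a,x)$. All draws are independent given $\theta$ and the actions.

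The *gap* of an action is its shortfall from the best available mean reward. We assume that gaps are uniformly bounded. Linear bandits are the case $\mu_{\theta,a}(x)=\langle\theta,x\rangle$. Taking actions to be policies covers episodic reinforcement learning.

**Nature of collaboration.** An *algorithm for* $S\subseteq M$ chooses each member's action as a function of a shared random seed, the history of $S$ in earlier rounds, and that member's current action set. Write $R_a^\pi(\theta,t)$ for the expected sum of $a$'s gaps over the first $t$ rounds under algorithm $\pi$.

**How agents compare algorithms.** Fix $\gamma\in[0,1)$. Each agent has a non-empty set $\mathcal P_a$ of priors on $\Theta$, and its *loss* is
$$
L_a(\pi)=\sup_{P\in\mathcal P_a}\ \max_{1\le t\le T}\ t^{-\gamma}\,\mathbb E_{\theta\sim P}\,R_a^\pi(\theta,t).
$$
For $\gamma=0$, a single prior gives Bayesian regret at time $T$, and the set of all priors gives worst-case regret. For $\gamma=1/2$, the loss is the best constant $C$ in a guarantee $C\sqrt t$. Agents may hold different beliefs.

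Comparisons are made without knowing $\theta$. This is unavoidable once deviators may use any algorithm, since for each $\theta$ some algorithm has zero regret.

**The collaboration game.** The cost of a coalition is
$$
c(S)=\inf_{\pi\text{ for }S}\ \sum_{a\in S}L_a(\pi),\qquad c(\emptyset)=0 .
$$
A vector $z\in\mathbb R^M$ of *cost shares* records each agent's loss plus its net payment. We write $z(S)=\sum_{a\in S}z_a$. In the language of values and payouts, $v=-c$ and $p=-z$.

**The stability factor.** Set $\alpha_\gamma(1)=1$. For $s\ge2$, with $2/0=\infty$, set
$$
\Lambda(s)=4+\frac{6\ln s}{\ln(1+\ln s)},\qquad
\alpha_\gamma(s)=\min\{\ln s,\,2/\gamma\}+2\Lambda(s)^{1-\gamma}.
$$
This function is non-decreasing, and $\alpha_0(s)=(1+o(1))\ln s$. For fixed $\gamma>0$ it is $O((\ln s/\ln\ln s)^{1-\gamma})$.

### 2.1 Interpretation in Recommender Systems

An agent is a creator, and $\mathcal X_a$ describes its audience and catalogue. An algorithm for $M$ is the platform's recommender. An algorithm for $S$ is a rival service built for the creators in $S$. Stability limits what any rival, however well designed, can offer them.

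## 3 Merging Coalition Algorithms

A *proposal* $j$ is a coalition $S_j$ together with an algorithm $\pi_j$ for it. We write $j\ni a$ for $a\in S_j$. Positive weights $w_j$ on finitely many proposals are *balancing* if $\sum_{j\ni a}w_j=1$ for every agent $a$.

**Algorithm description.** Giving proposal $j$ a fraction $w_j$ of its members' time fails: it would complete only its first $w_jT$ steps, which may hold all of its regret. Instead, each agent picks one proposal to *follow*, and the picks are correlated so that few proposals are chosen. A chosen proposal is simulated in slow motion by all of its members, including those who follow something else. In its spare rounds, an agent repeats the current step of the proposal it follows.

> **Algorithm 1: Merge.** Input: proposals with balancing weights $w$.
>
> 1. Draw independent clocks $\tau_j$, exponential with rate $w_j$. Agent $a$ follows $j(a)=\arg\min_{j\ni a}\tau_j$. A proposal with at least two members is *active* if one of them follows it.
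> 2. Set
> $$Z_j=\max_{b\in S_j}\sum_{i\ni b,\ i\ne j}e^{-\tau_i/2},\qquad D_j=\big\lceil e^{\tau_j/2}(1+Z_j)\big\rceil .$$
> For $k\ge1$, *window* $k$ of $j$ consists of the rounds in $(kD_j,(k+1)D_j]$.
> 3. Before play, each agent reserves one round in each window of each active proposal containing it. Its reserved rounds are all distinct.
> 4. Each proposal keeps its own seed and record. In its round reserved in window $k$ of $j$, agent $a$ plays step $k$ of $\pi_j$, using the record of steps $1,\dots,k-1$. The outcome is added to that record.
> 5. In an unreserved round $u$, agent $a$ acts for $j=j(a)$. If $S_j=\{a\}$, it plays and records the next step of $\pi_j$. Otherwise it applies step $\max\{1,\lceil u/D_j\rceil-1\}$ of $\pi_j$ to its current action set and discards the outcome.

**Theorem 1.** *Merge is well defined, and for every agent $a$,*
$$
L_a(\mathrm{Merge})\ \le\ \sum_{j\ni a}w_j\,\alpha_\gamma(|S_j|)\,L_a(\pi_j).
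$$

Merge does not use $\gamma$ or the priors. The bound therefore holds for all of them at once, and in particular for every $\theta$.

*Proof sketch.* The full proof is in Appendix B. Let $s=|S_j|$.

**Step 1: The cost of helping.** Proposal $j$ is active with probability at most $w_j(1+\ln s)$. A member who does not follow $j$ plays each of its steps at most once.

**Step 2: The cost of waiting.** Agent $a$ follows $j$ with probability $w_j$, and then repeats each step about $D_j$ times. Sharing time equally among active proposals could make $D_j$ of order $\ln s$ or larger. Giving priority to early clocks reduces its conditional mean to $\Lambda(s)$, whatever the sizes of the other proposals. ∎

## 4 Stable Collaboration

**Theorem 2 (With payments).** *Every problem has cost shares $z$ with*
$$
z(M)=c(M)\qquad\text{and}\qquad z(S)\le\alpha_\gamma(|S|)\,c(S)\quad\text{for all non-empty }S\subseteq M. \tag{1}
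$$
*They can be selected by a rule that also obeys the symmetry and dummy-player axioms.*

*Proof.* Take balancing weights $w_S$ on coalitions, and for each $S$ an algorithm with total loss at most $c(S)+\varepsilon$. Summing Theorem 1 over agents and letting $\varepsilon\to0$ gives
$$
c(M)\le\sum_S w_S\,\alpha_\gamma(|S|)\,c(S).
$$
By Fact 1 (Appendix A), some $z$ satisfies the inequalities in (1) and has $z(M)\ge c(M)$. Lowering one coordinate gives equality.

Let $N_0$ be the set of dummy players, those $a$ with $c(S\cup\{a\})=c(S)+c(\{a\})$ for all $S\not\ni a$. Charge each of them $c(\{a\})$. On $M\setminus N_0$, take the unique solution of (1) for that population with least Euclidean norm. Since
$$c(S)=c(S\setminus N_0)+\sum_{a\in S\cap N_0}c(\{a\})$$
and $\alpha_\gamma\ge 1$ is non-decreasing, (1) holds on $M$. The rule commutes with relabelling the agents. ∎

For Bayesian agents, the guarantee extends to coalitions that leave midway and take all the platform's data with them.

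**Corollary 1.** *Let $\gamma=0$, let the agents share one prior on a finite $\Theta$, and let action sets be fixed and finite. The platform can run a Bayes-optimal algorithm, with payments summing to zero in every round, so that the following holds after every history. Each coalition $S$ has expected future regret plus payments at most $\alpha_0(|S|)$ times the least expected regret it could achieve by continuing alone.*

*Proof.* After a history $h$, the remaining rounds form a problem of the same kind, with the posterior as prior. Let $c_h$ be its game and $z_h$ the least-norm solution of (1), with $z_h=0$ at time $T$. In each round this is a bounded measurable function of the posterior.

Run the algorithm given by backward induction. With $h'$ the history one round later, charge agent $a$
$$
z_{h,a}-\mathbb E\big[\text{gap of }a\text{ in the next round}+z_{h',a}\ \big|\ h\big].
$$
These charges sum to zero by the Bellman equation for $c_h(M)$. By telescoping, $a$'s expected future regret plus payments equals $z_{h,a}$. ∎

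### 4.1 On Stability Without Payments

Without payments, a coalition leaves only if all of its members gain.

**Theorem 3 (Without payments).** *For every problem and every $\varepsilon>0$, there is an algorithm $\pi$ for $M$ with the following property. For every non-empty coalition $S$ and every algorithm $\pi'$ for $S$, some $a\in S$ has*
$$
L_a(\pi)\le\alpha_\gamma(|S|)\,L_a(\pi')+\varepsilon .
$$

*Proof.* For each $S$, the attainable vectors $(L_a(\pi'))_{a\in S}$ form a bounded set. Choose finitely many algorithms whose vectors approximate all of them within $\varepsilon/\alpha_\gamma(|M|)$ in every coordinate. These are the proposals. Agent $a$ ranks those containing it by $\alpha_\gamma(|S_j|)L_a(\pi_j)$, lowest first, breaking ties arbitrarily.

Take the weights $w$ of Fact 2. Applying its conclusion to a singleton proposal of each agent shows that $w$ is balancing. Let $\pi$ be Merge on the support of $w$.

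Given $(S,\pi')$, let $j$ be the proposal approximating it. By Fact 2, some $a\in S$ has all its weight on proposals that it ranks at least as high as $j$. Theorem 1 then gives
$$
L_a(\pi)\le\alpha_\gamma(|S|)L_a(\pi_j)\le\alpha_\gamma(|S|)L_a(\pi')+\varepsilon .\qquad∎
$$

In particular, every agent does at least as well as its best stand-alone algorithm, up to $\varepsilon$.

## 5 Matching Lower Bounds

Call a problem *$\beta$-unstable* if both of the following hold.

- **With payments:** every $z$ with $z(M)=c(M)$ has a coalition with $z(S)>\beta\,c(S)$.
- **Without payments:** there is $\varepsilon>0$ such that, for every algorithm $\pi$ for $M$, some coalition has an algorithm $\pi'$ with $L_a(\pi)>\beta L_a(\pi')+\varepsilon$ for all its members.

**Theorem 4.** *Let $\gamma=0$ and $\eta\in(0,1)$. For all large $m$, there is a $(1-\eta)\ln m$-unstable problem with $m$ agents. It is a multi-armed bandit with fixed action sets, means in $[0,1]$, $\mathcal N(0,1)$ noise, and a common prior under which the arms are independent. The same bound holds for worst-case regret over a finite parameter set.*

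*Proof sketch.* We enlarge Example 1 to a set-cover instance with integrality gap about $\ln m$. Finding a good arm in one topic costs $\kappa$, the value of a sequential testing problem. By independence, no adaptive algorithm pays noticeably less per topic. A lottery over who explores lets a coalition divide this cost without money. See Appendix C.1. ∎

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for all $\gamma\in[0,1)$ and all large $m$, some problem with $m$ agents is $c_0(\ln m/\ln\ln m)^{1-\gamma}$-unstable. It is a linear bandit with fixed action sets, Gaussian noise and finite $\Theta$. The bound holds for the uniform prior and for the worst case over $\Theta$.*

*Proof sketch.* Here the scarce resource is time. A team learns only if all its members spend rounds on the same experiment, and experiments have increasing returns to length. Teams overlap so heavily that the platform must slow almost all of them by about $\ln m/\ln\ln m$. Some team can then inform every one of its members that much sooner on its own. See Appendix C.2. ∎

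Two further limits are proved in Appendix C.3.

**Proposition 1.** *Consider three agents and Bayesian regret with $\gamma=0$.*

1. *The Shapley value of $c$ can charge a pair at least $T/12$ although its cost is at most $1$.*
2. *If action sets may vary arbitrarily with time, then no finite factor can replace $\alpha_0$ in Theorem 2.*

## 6 Conclusion

Stationary bandit agents can always be held together up to a factor logarithmic in the size of the departing coalition, and that factor is optimal. Payments let the platform combine this with optimal total regret, but they do not improve the worst-case factor.

Theorems 2 and 3 are existence results. Merge is easy to run once the proposals and weights are given, but we do not show how to find them efficiently. Doing so for structured problems such as linear bandits is a natural next step.

# Supplementary Materials

## A Fundamentals

**Fact 1 (Linear programming duality; Bondareva, 1963; Shapley, 1967).** For any real numbers $b(S)$ indexed by non-empty coalitions,
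$$
\max\{z(M): z(S)\le b(S)\ \forall S\}=\min\Big\{\sum_S w_Sb(S): w\ge0,\ \sum_{S\ni a}w_S=1\ \forall a\Big\}.
$$

**Fact 2 (Fractional stable matchings; Aharoni and Fleiner, 2003).** Take a finite hypergraph in which each vertex strictly ranks the edges containing it. There are edge weights $w\ge0$ such that:

- each vertex has total weight at most $1$;
- every edge $j$ has a vertex $a$ at which the edges ranked at least as high as $j$ have total weight exactly $1$.

Repeated edges are allowed. To see this, add a private vertex to each edge. If the conclusion for $j$ holds at that vertex, then $w_j=1$, so it holds at every vertex of $j$.

## B Missing Proofs from Section 3

**Lemma 1.** *The reservations in step 3 of Merge can be made.*

*Proof.* For $a\in S_j$ we have $1+Z_j\ge\sum_{i\ni a}e^{-\tau_i/2}$. Hence
$$\sum_{j\ni a}\frac1{D_j}\le\sum_{j\ni a}\frac{e^{-\tau_j/2}}{1+Z_j}\le1 .$$
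Only the finitely many windows that meet $[1,T]$ matter, and reservations after round $T$ are never used. Spread one unit of mass evenly over each of $a$'s windows. Every round receives mass at most $1$, so any $n$ of these windows together contain at least $n$ rounds. Hall's theorem gives distinct representatives. ∎

**Lemma 2.** *Let $a\in S_j$ and $s=|S_j|$. Then $\mathbb P(j(a)=j)=w_j$. If $s\ge2$, then also*

1. $\mathbb E\big[e^{-\gamma\tau_j/2}\,\mathbf 1\{j\text{ active},\ j(a)\ne j\}\big]\le w_j\min\{\ln s,2/\gamma\}$;
2. $\mathbb E[D_j\mid j(a)=j]\le\Lambda(s)$.

*Proof.* The rates at any $b\in S_j$ sum to $1$, so
$$
\mathbb P(j(b)=j,\ \tau_j\in du)=w_je^{-u}\,du. \tag{2}
$$
Integrating gives the first statement.

*Part 1.* The density of $\tau_j$ is at most $w_j$, which gives the bound $2w_j/\gamma$. Combining that density bound with (2) and a union bound over $b$,
$$
\mathbb P(j\text{ active})\le w_j\int_0^\infty\min\{1,se^{-u}\}\,du=w_j(1+\ln s).
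$$
Subtracting $\mathbb P(j(a)=j)=w_j$ gives the bound $w_j\ln s$.

*Part 2.* Condition on $j(a)=j$ and $\tau_j=u$. The other clocks remain independent. Those of proposals containing $a$ are shifted up by $u$, and the rest are unchanged. So the variables $Y_i=e^{-\tau_i/2}\in[0,1]$, $i\ne j$, are independent with conditional means at most $2w_i$.

For $\lambda>0$, convexity gives $\mathbb E e^{\lambda Y_i}\le\exp(2w_i(e^\lambda-1))$. Multiplying over $i\ni b$ and summing over $b\in S_j$,
$$
\mathbb E e^{\lambda Z_j}\le s\exp\big(2(e^\lambda-1)\big).
$$
Take $\lambda=\ln(1+\ln s)$. Jensen's inequality gives $\mathbb EZ_j\le3\ln s/\ln(1+\ln s)$ under the conditioning.

Finally, $D_j\le e^{u/2}(2+Z_j)$. By (2), $u$ has conditional density $e^{-u}$, and $\int_0^\infty e^{u/2}e^{-u}\,du=2$. This gives $\Lambda(s)$. ∎

**Proof of Theorem 1.** Fix $a$, a prior $P\in\mathcal P_a$, and $t\le T$. For $j\ni a$ write
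$$r_j(k)=\mathbb E_{\theta\sim P}R_a^{\pi_j}(\theta,k),\qquad \ell_j=L_a(\pi_j).$$
Then $r_j$ is non-decreasing, $r_j(0)=0$, and $r_j(k)\le\ell_jk^\gamma$ for $1\le k\le T$.

Condition on the clocks. They fix the schedule and are independent of everything else. The record of steps $1,\dots,k-1$ of an active proposal is complete before its window $k$ begins. Each recorded step uses a fresh action set and fresh feedback. By induction on $k$, given $\theta$, the seed and record of $j$ have the same law as in a stand-alone run of $\pi_j$. The same holds for a followed singleton proposal.

Hence every round in which $a$ applies step $k$ of $\pi_j$, recorded or not, has expected gap $r_j(k)-r_j(k-1)$. We split $a$'s first $t$ rounds by the proposal used.

- **$j$ is active and $j\ne j(a)$.** Each step $k\le t/D_j$ is used at most once, and no later step is used. The regret is at most $r_j(\lfloor t/D_j\rfloor)\le e^{-\gamma\tau_j/2}\ell_jt^\gamma$.
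- **$j=j(a)$ is a singleton.** At most $t$ steps are played, once each. The regret is at most $\ell_jt^\gamma$.
- **$j=j(a)$ is not a singleton.** If $t\le2D_j$, only step $1$ is used, and the regret is at most $t\ell_j$. Otherwise each step $k\le t/D_j$ is used at most $2D_j$ times, and the regret is at most $2D_j\,r_j(\lfloor t/D_j\rfloor)$. Both bounds are at most $2D_j^{1-\gamma}\ell_jt^\gamma$.

Now average over the clocks. By Lemma 2 and the concavity of $x\mapsto x^{1-\gamma}$, proposal $j$ contributes at most $w_j\alpha_\gamma(|S_j|)\ell_jt^\gamma$. Divide by $t^\gamma$ and take the supremum over $P$ and $t$. ∎

## C Missing Proofs from Section 5

### C.1 Proof of Theorem 4

Put $\beta=(1-\eta)\ln m$. Fix $\xi\in(0,1)$ with
$$(1-\xi)^4(1-\eta/2)>(1+\xi)^2(1-\eta).$$
We take $m$ large, and then a parameter $N$ large depending on $m$.

**The set system.** This is the standard random integrality-gap instance. Let
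$$k=\lceil\ln^2m\rceil,\qquad n=k^2,\qquad f=\lfloor(1-\eta/2)k\ln m\rfloor .$$
Give each agent an independent uniform $k$-subset $G_a$ of $n$ topics. A fixed set of $f$ topics misses $G_a$ with probability at least $(1-\frac f{n-k})^k\ge m^{-1+\eta/4}$. It therefore meets every $G_a$ with probability at most $\exp(-m^{\eta/4})<2^{-n}$. So we can fix the sets $G_a$ such that no $f$ topics meet all of them. Let $S_g=\{a:g\in G_a\}$.

**The bandit.** Each topic has $N$ arms, whose means are independent and uniform on $\{0,1\}$. An arm is *good* if its mean is $1$ and *bad* otherwise. Agent $a$ can play the arms of its topics, and a safe arm of known mean $1-N^{-3/2}$. The horizon is $T=N^2$.

Let $\Theta_0$ be the set of parameters in which every topic has at least $(1-\xi)N/2$ good arms. By Hoeffding's inequality, its complement has probability at most $ne^{-\xi^2N/2}$. We treat Bayesian regret and worst-case regret over $\Theta_0$ together.

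**The price of one discovery.** A *test* is a randomized stopping time $\sigma\in\{0,1,\dots,\infty\}$ for the rewards of one arm. Let $\mathbb P_\mu$ and $\mathbb E_\mu$ refer to an arm of mean $\mu$, and set
$$
\kappa=\inf\Big\{\frac{\mathbb E_0\sigma}{\mathbb P_1(\sigma=\infty)}\ :\ \mathbb P_1(\sigma=\infty)>0\Big\}.
$$
We have $\kappa\ge1$, since $\mathbb E_0\sigma\ge\mathbb P_0(\sigma\ge1)=\mathbb P_1(\sigma\ge1)$.

Let $\sigma^*$ stop when the running sum of (reward $-\,1/2$) falls below a sufficiently negative constant. Then $C:=\mathbb E_0\sigma^*<\infty$ and $\mathbb P_1(\sigma^*=\infty)\ge1-\xi/2$. In particular $\kappa<\infty$. Put $n_0=\lceil2C/\xi\rceil$.

**Claim 1.** *Every test satisfies $\mathbb E_0\sigma\ge(1-\xi)\kappa\,\mathbb P_1(\sigma\ge n_0)$.*

*Proof.* Define $\sigma'$ by running $\sigma$ and, if it reaches $n_0$ pulls, switching to $\sigma^*$ on fresh pulls. Markov's inequality gives $\mathbb E_0\sigma'\le(1+C/n_0)\mathbb E_0\sigma$. Also $\mathbb P_1(\sigma'=\infty)\ge(1-\xi/2)\mathbb P_1(\sigma\ge n_0)$. Apply the definition of $\kappa$ to $\sigma'$, and use $(1-\xi/2)/(1+\xi/2)\ge1-\xi$. ∎

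**Claim 2.** *For large $N$, $c(M)\ge(1-\xi)^3\kappa f$.*

*Proof.* Fix an algorithm for $M$. Let $\sigma_x$ count all pulls of a topic arm $x$, ordered by round and then by agent. Call $x$ *confirmed* if it is good and $\sigma_x\ge n_0$.

Condition on the seed and on the means and reward sequences of all other arms. Then $\sigma_x$ is a test, and $x$ is still good with probability $1/2$. Applying Claim 1 and summing over $x$,
$$
\mathbb E[\text{number of bad pulls}]\ge(1-\xi)\kappa\,\mathbb E[\text{number of confirmed arms}].
$$

Let $Y$ be the sum, over agents and rounds, of $1$ minus the mean played. It is at least the number of bad pulls. Let $U$ be the event that some agent has no confirmed arm in its topics.

- Suppose $\mathbb P(U)\le\xi$. Outside $U$, more than $f$ arms are confirmed. So $\mathbb EY\ge(1-\xi)^2\kappa f$.
- Suppose $\mathbb P(U)>\xi$. On $U$, some agent plays good arms at most $kNn_0\le T/2$ times, so $Y\ge\sqrt N/2$. Thus $\mathbb EY\ge\xi\sqrt N/2\ge\kappa f$.

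On $\Theta_0$, $Y$ is the sum of all gaps. The complement contributes at most $mT\cdot ne^{-\xi^2N/2}\to0$ to $\mathbb EY$. Under either criterion, the total loss is at least $\mathbb E[Y\mathbf 1_{\Theta_0}]\ge(1-\xi)^3\kappa f$. ∎

**Claim 3.** *Let $\kappa'=(1+\xi)^2\kappa/(1-\xi)$. There is $\nu$, tending to $0$ as $N\to\infty$, with the following property. For every non-empty $S\subseteq S_g$ and every probability vector $\psi$ on $S$, some algorithm for $S$ has $L_a\le\psi_a\kappa'+\nu$ for all $a\in S$.*

*Proof.* Fix a test with $p:=\mathbb P_1(\sigma=\infty)>0$ and $\mathbb E_0\sigma\le(1+\xi)\kappa p$. We may assume $\sigma\ge1$, since conditioning on this event leaves the ratio unchanged.

Draw one explorer from $\psi$. It repeatedly picks a uniform arm of topic $g$, with replacement, and tests it on fresh pulls. The others play the safe arm during the first $N$ pulls of each test, and copy the explorer after that.

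Fix $\theta\in\Theta_0$, and let $\phi\ge(1-\xi)/2$ be the fraction of good arms in $g$. The tests are i.i.d., and the expected number started is at most $1/(\phi p)$. By Wald's identity, the explorer's regret is at most
$$\frac{(1-\phi)\,\mathbb E_0\sigma}{\phi p}\le\kappa',$$
and each other member's regret is at most
$$\frac{N^{-1/2}+\mathbb E_0(\sigma-N)_+}{\phi p}\to0 .$$
For Bayesian regret, parameters outside $\Theta_0$ add at most $Tne^{-\xi^2N/2}\to0$. ∎

**Completing the proof.** For large $m$, the choice of $\xi$ gives $(1-\xi)^3\kappa f/k\ge\beta\kappa'+1$. Take $N$ so large that $\beta\nu<1/(2m)$.

Every agent lies in $k$ of the $k^2$ sets $S_g$. By Claim 2 and averaging, any vector $z$ with $z(M)\ge c(M)$ has a topic $g$ with
$$z(S_g)\ge\beta\kappa'+1 .$$

*With payments.* Claim 3 gives $c(S_g)\le\kappa'+m\nu$. Hence $z(S_g)>\beta c(S_g)$.

*Without payments.* Take $z_a=L_a(\pi)$ and $S=\{a\in S_g:z_a>1/m\}$. Then $\sum_{a\in S}(z_a-1/m)\ge\beta\kappa'$. Apply Claim 3 with $\psi_a$ proportional to $z_a-1/m$. Every $a\in S$ has
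$$\beta L_a(\pi')\le z_a-\frac1m+\beta\nu<z_a-\frac1{2m}.\qquad∎$$

### C.2 Proof of Theorem 5

For an integer $h$, put $k=2^h$, $q=3h$ and $n=k^{q+1}$. Given large $m$, choose the largest $h$ with $m\ge2n\,2^{qk}$. Maximality gives $\log_2m\le9hk$. Since also $k\le\log_2m$, we have
$$k\ge\frac{\log_2m}{9\log_2\log_2m}.$$
Set $J=3k$, so that $2^{Jq}\ge m$, and set $T=k2^J$. We prove $\beta$-instability for $\beta=k^{1-\gamma}/200$.

**Claim 4.** *There are teams $S_1,\dots,S_n\subseteq M$, each of size at most $2mk/n$, with every agent in exactly $k$ teams, such that the following holds. For each $1\le\ell\le k$, every set of at least $n(\ell/k)^q$ teams includes $\ell$ teams with a common member.*

*Proof.* Let each agent join $k$ distinct uniformly random teams. Each team's size is binomial with mean $mk/n\ge2^{qk}$. By a Chernoff bound, the size condition fails with probability $o(1)$.

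Fix $\ell$ and a set $F$ of teams with $|F|\ge n(\ell/k)^q\ge2\ell$. An agent's first $\ell$ choices all lie in $F$ with probability at least
$$
\Big(\frac{|F|}{2n}\Big)^\ell\ge2^{-k}(\ell/k)^{q\ell}\ge2^{-k}e^{-qk/e}\ge2^{-qk}.
$$
So this happens for no agent with probability at most $e^{-2n}$. There are at most $k2^n$ pairs $(\ell,F)$, and a union bound finishes the proof. ∎

**The bandit.** Let $K=4T$. Agent $a$ has a hidden label $\zeta_a\in\mathbb Z_K$.

An *experiment* is a pair $(i,A)$ with $\emptyset\ne A\subseteq S_i$. It *serves* the agents in $A$, and its *length* is $\lceil|A|^{1/q}\rceil$. Every member of $S_i$ holds that many *fragments* of it. Fragments are elements of $\mathbb Z_K^A$, and the sum of all of them is $(\zeta_a)_{a\in A}$. This is additive secret sharing.

Let $\Theta$ consist of all consistent assignments of labels and fragments. The vector $\theta$ has a coordinate $\mathbf 1\{\zeta_a=v\}$ for each pair $(a,v)$. It also has a coordinate for each fragment, which encodes the fragment's value injectively in $[0,1/(4T)]$.

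An action of $a$ is the sum of the basis vector of a guess $(a,v)$ and the basis vector of one of $a$'s fragments. Its mean reveals that fragment and whether the guess is right. A wrong guess has gap in $[1,1+1/(4T)]$, and a right guess has gap at most $1/(4T)$.

Choose the Gaussian noise variance so small that all $mT$ means are decoded correctly with probability at least $1-1/(4T)$. Rescaling $\theta$ gives unit variance, if desired.

**What a team can do.** A team completes an experiment in a number of rounds equal to its length, by having all members read their fragments in parallel. Suppose a fixed schedule serves $a$ by round $t^*$, after which $a$ guesses its decoded label. For every $\theta$, its regret through round $t$ is at most $\min\{t,t^*\}+\frac14+\frac12$. Hence
$$
L_a\le2(t^*)^{1-\gamma}. \tag{3}
$$

**What the platform cannot do.** Fix an algorithm $\pi$ for $M$ and use the uniform prior. Lower bounds for this prior also apply to the worst case. We may show the algorithm the exact means, since it can add the noise itself.

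An experiment is complete once all its fragments have been read. Let $T_a$ be the first round in which an experiment serving $a$ becomes complete. Let $t_a$ be the least $t\le T$ with $\mathbb P(T_a\le t)\ge1/4$, or $\infty$ if there is none.

**Claim 5.** *For every integer $1\le t\le T$:*

1. *if $t<t_a$, then $L_a(\pi)\ge t^{1-\gamma}/2$;*
2. $|\{a:t_a\le t\}|\le4(h+1)\,n\,(2t/k)^q$.

*Proof. Part 1.* Generate each fragment when it is first read. It is uniform and independent of everything so far, unless it is the last fragment of its experiment, in which case it is determined by the required sum.

Consider the run in which all of $a$'s guesses are reported as wrong. Stop it just before it receives the feedback that completes an experiment serving $a$. This run is independent of $\zeta_a$, and it agrees with the true run until $a$'s first right guess. So $a$ guesses right in some round up to $\min\{T_a,T\}$ with probability at most $T/K=1/4$.

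If $t<t_a$, then $a$'s first $t$ guesses are all wrong with probability at least $1/2$. Its regret through round $t$ is therefore at least $t/2$.

*Part 2.* Let $u_i$ be the total length of team $i$'s experiments that are complete by round $t$. An agent reads one fragment per round, so
$$\sum_{i:\,a\in S_i}u_i\le t\qquad\text{for every }a.$$
Thus every $u_i\le t$. By Claim 4, for each $\ell\le k$, fewer than $n(\ell/k)^q$ teams have $u_i>t/\ell$.

An experiment of length $d$ serves at most $d^q$ agents, so at most $\sum_iu_i^q$ agents have been served. For each $r=1,\dots,h$, the teams with $u_i\in(t/2^r,\,2t/2^r]$ contribute at most $n(2t/k)^q$ to this sum. The remaining teams have $u_i\le t/k$ and contribute at most $n(t/k)^q$. Hence
$$\sum_a\mathbb P(T_a\le t)\le(h+1)\,n\,(2t/k)^q,$$
and the definition of $t_a$ gives the claim. ∎

**Without payments.** For $0\le r<J$, let $B_r=\{a:t_a\le k2^r/4\}$. Claim 5 gives $|B_r|\le4(h+1)n2^{(r-1)q}$. Each agent is in $k$ teams and $2^q=k^3$, so
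$$
\frac1n\sum_{i=1}^n\sum_{r<J}\frac{|B_r\cap S_i|}{2^{rq}}\le\frac{4(h+1)kJ}{2^q}=\frac{12(h+1)}k<\frac12 .
$$
For more than half of the teams, the inner sum is below $1$. By Claim 4 with $\ell=1$, fewer than $k$ teams are empty. So some non-empty team $S_i$ has $|B_r\cap S_i|<2^{rq}$ for all $r<J$.

Put $A_r=B_r\cap S_i$ for $r<J$ and $A_J=S_i$. These sets are nested, and $A_0=\emptyset$. Let $\pi'$ run the experiments $(i,A_1),\dots,(i,A_J)$ in order, skipping empty sets. The $r$-th has length at most $2^r$, so it is complete by round $2^{r+1}$.

Every member of $S_i$ lies in $A_r\setminus A_{r-1}$ for some $r\ge1$, and then $t_a>k2^r/8$. By (3) and Claim 5,
$$
L_a(\pi')\le4\cdot2^{r(1-\gamma)},\qquad L_a(\pi)\ge\tfrac1{16}\,k^{1-\gamma}\,2^{r(1-\gamma)}.
$$
Hence $L_a(\pi)>\beta L_a(\pi')+1/25$ for every member.

**With payments.** Let $\lambda=(mk/n)^{1/q}$, so that $2^k\le\lambda\le2^J$. The experiment $(i,S_i)$ has length at most $2\lambda$. By (3),
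$$\sum_ic(S_i)\le4mk\,\lambda^{1-\gamma}.$$

Now take $t=\lfloor k\lambda/4\rfloor\ge k\lambda/8$. By Claim 5, at most $4(h+1)mk/2^q\le m/2$ agents have $t_a\le t$. Each of the others has loss at least $t^{1-\gamma}/2$. Since $\pi$ was arbitrary,
$$c(M)\ge m(k\lambda)^{1-\gamma}/32 .$$

If $z(M)=c(M)$ and $z(S_i)\le\beta c(S_i)$ for every team, then
$$c(M)=\frac1k\sum_iz(S_i)\le m(k\lambda)^{1-\gamma}/50,$$
a contradiction. ∎

### C.3 Proof of Proposition 1

Both examples use noiseless rewards and a common uniform prior.

*Part 1.* Agent $b$ has $2T$ arms. One of them, chosen uniformly, has mean $1$, and the rest have mean $0$. Each of two helpers has a single arm, whose mean identifies $b$'s good arm.

Alone, $b$ finds its good arm with probability at most $1/2$, so $u:=c(\{b\})\ge T/2$. With one or both helpers, the cost is the same number $v\le1$. Coalitions without $b$ cost $0$.

The Shapley value charges $u/3+2v/3$ to $b$ and $(v-u)/6$ to each helper. So $b$ and one helper together pay $u/6+5v/6\ge T/12$.

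*Part 2.* Let $T=2$, and give each agent a hidden uniform bit $\zeta_a$. For each pair $\{a,b\}$, split $(\zeta_a,\zeta_b)$ into two uniformly random fragments in $\mathbb Z_2^2$ with that sum, one held by each member.

In round 1, each agent has two arms, whose means encode its two fragments injectively in $[0,\delta]$. In round 2, it guesses its bit and earns $1$ if it is right.

Every pair has cost at most $2\delta$. The three agents together read only three fragments, so they complete at most one pair. Some agent's bit then remains uniform given the history, and $c(M)\ge1/2$.

Cost shares that are stable with factor $\alpha$ would satisfy
$$c(M)=\frac12\sum_{|S|=2}z(S)\le3\alpha\delta,$$
which fails for small $\delta$. ∎
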